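# Tight bounds for finding violations of strong current-state and initial-state opacity of discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong opacity requires that a run involving a secret can be explained by a run that avoids all secret states. Han et al. verify strong current-state and strong initial-state opacity of an $n$-state nondeterministic automaton in time $O(n^4|\Sigma_o||\Sigma_{uo}||\Sigma|2^n)$. Let $m$ be the number of non-secret states. On a machine whose words hold a set of states, we decide either property, and find a shortest violating observation, in time $O(|\Sigma|n^2+|\Sigma_o|n2^m)$. Our main result is an unconditional matching bound. For all sufficiently large $m$ and all $n>m$, each property is violated by a two-event system whose shortest violating observation has length $\Omega(n2^m)$. Hence, for a fixed alphabet with at least two observable events and $m\ge\log_2 n$, the algorithm is optimal up to a constant factor among those that write a violating observation event by event. One secret state already forces length $\Omega(n2^n)$, whereas the standard notions need fewer than $2^n$ events. For strong infinite-step opacity the worst-case length is $\Theta((n-m)2^m)$. The construction also raises the lower bound for shortest mortal words of two-letter automata from $2^{(n-2)/3}$ to the optimal order $2^n$.

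## 1 Introduction

Opacity expresses that an intruder who knows the model of a system, and sees some of its events, can never be certain of a secret. When a system is not opaque, a verification procedure should also return an observation that reveals the secret, since the designer needs it to locate the fault. We call such an observation a *leak*.

For discrete-event systems modeled by finite automata, current-state opacity and initial-state opacity were studied by Saboori and Hadjicostis [1, 2]. They can be checked on the observer of the system and of its reversal, respectively [1, 3]. If an $n$-state system violates one of them, it therefore has a leak of length less than $2^n$. Stronger notions also hide the fact that a secret state was visited at some unknown instant. They include strong $K$-step opacity [4] and strong infinite-step opacity (Inf-SSO) [5].

Han, Zhang, Zhang, Li and Chen [6] introduced strong current-state opacity (SCSO) and strong initial-state opacity (SISO). They characterized both by reachability in the concurrent composition of the system with the observer of its non-secret part. Their time bound is $O(n^4|\Sigma_o||\Sigma_{uo}||\Sigma|2^n)$, where $\Sigma$, $\Sigma_o$ and $\Sigma_{uo}$ are the sets of all, observable and unobservable events. The technique was developed further in [7, 8, 9]. For the variant that decides strong $K$-step opacity, [8, 9] obtain $O((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)n^22^n)$. They also note that the composition has at most $n2^m$ states, where $m$ counts the non-secret states.

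The published lower bounds that we know are far from this for fixed alphabets. For the standard notions, Balun, Masopust and Osička [10] exclude time $2^{n/c}\,\mathrm{poly}(n)$, $c>2$, under the strong exponential time hypothesis, using a growing alphabet. With two events they exclude time $2^{o(n)}$ under the exponential time hypothesis. Long leaks can be obtained from long *mortal words*, that is, words labeling no path of an automaton. Ryzhikov [11] constructs shortest mortal words of length $2^n-1$ with $n$ letters, but only $2^{(n-2)/3}$ with two, and asks for the true behavior with two or three letters.

This paper closes the gap for verification that returns a leak. Write $s=n-m$ for the number of secret states. We prove the following.

- SCSO and SISO can be decided, with a shortest leak, in time $O(|\Sigma|n^2+|\Sigma_o|n2^m)$ in the word model of Section 2.1. This combines the criterion of [6] with standard table and bit-vector techniques.
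- For each of the two properties, all large $m$ and all $s\ge1$, there is a two-event system whose shortest leak has length $\Omega(n2^m)$. This is the main result, and it uses no complexity hypothesis. Neither the base $2$ nor the factor $n$ can be lowered by an algorithm that writes a leak event by event.
- Inf-SSO behaves differently, although [6] gives it the same time bound. With at least two observable events, its worst-case shortest leak has length $\Theta(s2^m)$.
- Shortest mortal words of $n$-state, two-letter automata have worst-case length $\Theta(2^n)$. This answers the question of [11] for nondeterministic automata up to a constant factor.

Our lower bounds concern the length of leaks. They do not bound the time needed for a bare yes/no answer.

Section 2 fixes the model. Section 3 treats SCSO and contains the main construction, and Section 4 treats SISO. Section 5 concludes with Inf-SSO and mortal words.

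## 2 Preliminaries

### 2.1 System model

A system is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with $\delta:X\times\Sigma\to2^X$ and initial states $X_0\subseteq X$. The events are split into $\Sigma_o\ne\emptyset$ and $\Sigma_{uo}$. The *observation* of a run is its event sequence with the unobservable events erased. A nonempty set $X_S\subset X$ is secret, and we put
$$X_N=X\setminus X_S,\qquad n=|X|,\qquad m=|X_N|,\qquad s=|X_S|.$$
A run is *non-secret* if all its states, including the first and the last, lie in $X_N$.

Time is measured on a random-access machine with words of $\Theta(n+\log|\Sigma|)$ bits. Array access, Boolean operations on subsets of $X$, and extraction of an element from a nonempty subset take constant time. Note that $n$ bits are already needed to name one of $2^n$ observer states.

### 2.2 Strong opacity and leaks

For $\alpha\in\Sigma_o^*$ and $Y\subseteq X_0$, let $R_Y(\alpha)$ be the set of last states of runs from $Y$ with observation $\alpha$. The *estimate* $E(\alpha)$ is the set of last states of non-secret runs from $X_0$ with observation $\alpha$. The notions of [6] can be stated as follows.

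**Definition 2.1.** An observation $\alpha$ is a *leak* if $E(\alpha)=\emptyset$ and $R_Y(\alpha)\cap Z\neq\emptyset$, where
$$
(Y,Z)=\begin{cases}(X_0,\;X_S)&\text{for SCSO},\\ (X_0\cap X_S,\;X)&\text{for SISO},\\ (X_0,\;X)&\text{for Inf-SSO}.\end{cases}
$$
The system has the property in question if it has no leak.

For $\sigma\in\Sigma_o$ and $p\subseteq X$, let $\Lambda_\sigma(p)$ be the set of states reached from $p$ by runs labeled in $\sigma\Sigma_{uo}^*$. For $q\subseteq X_N$, define $\Delta_\sigma(q)$ in the same way using non-secret runs only. Both maps preserve unions, and $\Delta_\sigma(q)\subseteq\Lambda_\sigma(q)$. We extend them to observations by composition, with the empty observation $\epsilon$ acting as the identity. Cutting a run just before each observable event gives
$$
R_Y(\alpha\beta)=\Lambda_\beta(R_Y(\alpha)),\qquad E(\alpha\beta)=\Delta_\beta(E(\alpha)).\tag{1}
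$$

## 3 Strong current-state opacity

We first give the algorithm. We then construct the systems that match it. The construction can afford only a constant number of auxiliary states, because each one costs a factor of two in the bound.

### 3.1 Verifying strong current-state opacity

**Theorem 3.1.** *One can decide whether $G$ is SCSO, and find a shortest leak if it is not, in time $O(|\Sigma|n^2+|\Sigma_o|n2^m)$. A shortest leak has length less than $n2^m$.*

*Proof.* Consider the graph on $X\times2^{X_N}$ with an edge labeled $\sigma$ from $(x,q)$ to $(x',\Delta_\sigma(q))$ for each $x'\in\Lambda_\sigma(\{x\})$. It is the concurrent composition of [6] with the unobservable moves absorbed. By (1), the leaks are exactly the labels of the paths from $R_Y(\epsilon)\times\{E(\epsilon)\}$ to $Z\times\{\emptyset\}$. This gives the length bound.

Compute the unobservable closures in $G$ and in its restriction to $X_N$ by Warshall's algorithm, storing each row as a bit vector. From them obtain $R_Y(\epsilon)$, $E(\epsilon)$, and the values of all $\Lambda_\sigma$ and $\Delta_\sigma$ on singletons. Including reading the input, this takes $O(|\Sigma|n^2)$ time. Next tabulate each $\Delta_\sigma$ on all subsets of $X_N$, using
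$$\Delta_\sigma(q)=\Delta_\sigma(q\setminus\{x\})\cup\Delta_\sigma(\{x\})\qquad(x\in q).$$
This takes $O(|\Sigma_o|2^m)$ time.

Now run breadth-first search. For each $q$, keep the set $M[q]$ of states $x$ such that $(x,q)$ has been discovered. To expand $(x,q)$ under $\sigma$, look up $q'=\Delta_\sigma(q)$ and form $\Lambda_\sigma(\{x\})\setminus M[q']$. For each element $x'$ of this set, enqueue $(x',q')$ with a parent pointer and add $x'$ to $M[q']$. An expansion costs $O(1)$, plus $O(1)$ per new vertex, so the search takes $O(|\Sigma_o|n2^m)$ time. The parent pointers give a shortest leak. ∎

### 3.2 Counting on a circular tape

An estimate can be tested for the absence of a state: if the state is present, send it to a state that never dies. There is no corresponding test for presence, since $\Delta_\sigma$ is monotone. We therefore work with a machine that has only one-sided tests.

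**Definition 3.1 (Ring machine).** Let $h\ge3$ and $t\in\{2,3\}$. The tape has a cell $(i,j)$ for every position $i\in\mathbb Z_h$ and track $j\in\{1,\dots,t\}$. Each cell is marked or unmarked, and a head stands at one position. There are three kinds of instruction:

- $\mathsf F$ moves the head one position forward;
- $\mathsf B$ moves it one position backward;
- $\langle T,D,A\rangle$, where $T,D,A$ are sets of tracks, acts at the head position. It *fails* if a track in $T$ is marked there. Otherwise it unmarks the tracks in $D$ and then marks those in $A$.

A *program* is a regular set of instruction strings that does not depend on $h$. An *execution* from a given tape is a string of the program in which no instruction fails.

We identify the digits $0,1,2,3$ with the sets $\emptyset,\{1\},\{2\},\{1,2\}$, so that tracks 1 and 2 hold one digit at each position. For digits $u,v$, let
$$\mathsf w_{uv}=\langle\{1,2\}\setminus u,\ \{1,2\},\ v\rangle .$$
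This instruction succeeds exactly when the current digit is a subset of $u$, and it then writes $v$. In particular, $\mathsf w_{0v}$ succeeds only on $0$, $\mathsf w_{1v}$ only on $0$ and $1$, and $\mathsf w_{2v}$ only on $0$ and $2$.

A tape is *anchored* if the digit under the head is $2$; the head position is then its *anchor*. Its *value* is $V=\sum_{i=1}^{h-1}d_i4^{i-1}$, where $d_i$ is the digit $i$ places ahead of the anchor. An anchored tape with all $d_i=1$ is a *ruler*. Writing $+$ for union, define
$$
\begin{aligned}
\mathrm{Step}&=\mathsf F\,(\mathsf w_{01}\mathsf F)^*\,(\mathsf w_{10}+\mathsf w_{21}+\mathsf w_{32})\,\mathsf B\,(\mathsf w_{13}\mathsf B)^*\,\mathsf w_{22},\\
\mathrm{Check}&=\mathsf F\,(\mathsf w_{01}\mathsf F)^*\,\mathsf w_{20}\,\mathsf B\,(\mathsf w_{11}\mathsf B)^*\,\mathsf w_{02},\\
\mathrm{Count}&=\mathrm{Step}^*\;\mathrm{Check}.
\end{aligned}
$$

As in the counters of [11], a wrong guess about a digit cannot speed up the countdown. The binary and ternary constructions there use linearly many extra states to remember the displacement of the counter. Here the head leaves a trail in the zeros that it has just read. Check uses the folklore method for recognizing a full circuit: change the far cell, walk back, and see whether the starting cell has changed.

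**Lemma 3.1.** *From an anchored tape of value $V$, Count has an execution. Every execution has more than $V$ instructions, ends on a ruler with the same anchor, and does not touch track 3.*

*Proof.* In both Step and Check, the forward loop passes only zeros, and replaces them by ones. It cannot pass the anchor. So it stops $g$ places ahead for some $1\le g\le h$, where $g=h$ means that it has returned to the anchor.

Consider Step. If $g=h$, then $\mathsf w_{10}$ fails. After $\mathsf w_{21}$ all digits would be $1$ or $3$ from then on, so the final $\mathsf w_{22}$ would fail. Thus $\mathsf w_{32}$ is used. For every $g$, the anchor therefore still holds $2$ when the backward loop begins.

On the way back, $\mathsf w_{22}$ fails on the $g-1$ ones, and $\mathsf w_{13}$ fails at the anchor. Hence Step ends at the anchor, with $3$ written in the first $g-1$ places. If $g=h$, the new value is the largest possible. If $g<h$, the old digit $d_g$ has been replaced by $u-1$ for some $u\ge d_g$, and the new value is
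$$V+(u-d_g)4^{g-1}-1\ \ge\ V-1 .$$
For $V>0$, equality is attained by stopping at the first nonzero digit and taking $u=d_g$.

Consider Check. If $g<h$, the backward loop meets only ones and then the anchor. The instruction $\mathsf w_{02}$ fails on all of these, and $\mathsf w_{11}$ fails at the anchor. So $g=h$, which is possible exactly when the value is $0$. Then $\mathsf w_{20}$ makes the anchor the only zero on the tape. The backward loop cannot stop elsewhere, and passing the anchor would destroy that zero. It therefore stops at the anchor and leaves a ruler.

Thus at least $V$ Steps are needed, and $V$ Steps suffice. ∎

**Example 3.1.** Let $h=5$ and $(d_1,\dots,d_4)=(0,0,2,3)$, so that $V=224$. The forward part of Step produces $(1,1,1,3)$ and the backward part produces $(3,3,1,3)$, of value $223$. Step may instead treat the first zero as a one and apply $\mathsf w_{10}$ to it. The value then remains $224$.

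To gain a further factor $h$, we repeat a countdown for $h-1$ different anchors. For bits $u,v$, let $\mathsf r_{uv}=\langle T,\{3\},A\rangle$, where $T=\{3\}$ if $u=0$, $A=\{3\}$ if $v=1$, and these sets are empty otherwise. Let $\mathsf p=\langle\emptyset,\emptyset,\emptyset\rangle$.

For a regular set $W$ of strings over the $\mathsf r_{uv}$, let $\mathrm{Tour}(W)$ consist of all strings
$$\mathsf F\;\mathsf w_{11}\omega_1\mathsf F\;\cdots\;\mathsf w_{11}\omega_g\mathsf F\;\mathsf w_{22}$$
such that $\omega_1\cdots\omega_g$ is a string of $W$ with exactly one $\mathsf p$ inserted. This set is regular. Define
$$
\begin{aligned}
\mathrm{Load}&=\mathsf F\,(\mathsf w_{13}\mathsf F)^*\,\mathsf w_{22},\\
\mathrm{Dec}&=\mathrm{Tour}\big(\mathsf r_{01}^*\,\mathsf r_{10}\,(\mathsf r_{00}+\mathsf r_{11})^*\big),\\
\mathrm{Round}&=\mathrm{Tour}(\mathsf r_{11}^*)\;(\mathrm{Load}\;\mathrm{Count}\;\mathrm{Dec})^*\;\mathrm{Tour}(\mathsf r_{00}^*)\;\mathsf w_{21}\mathsf F\,\mathsf w_{12},\\
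\mathrm{Erase}&=\mathsf F\,(\mathsf w_{10}\,\mathsf r_{10}\,\mathsf F)^*\,\mathsf w_{20},\\
\mathrm{Main}&=\mathrm{Round}^*\;\mathrm{Erase}.
\end{aligned}
$$
Let $\star$ be the cell $(h-1,3)$. An execution *spares* $\star$ if it performs no instruction with $3\in D$ at position $h-1$.

**Lemma 3.2.** *Start Main on a ruler anchored at position $0$.*

1. *Every execution ends with all marks at the head position.*
2. *Every execution that spares $\star$ has at least $L_h=(h-1)(2^{h-2}-1)4^{h-1}$ instructions.*
3. *Some execution spares $\star$, leaves its content unchanged, and ends at position $h-1$.*

*Proof.* On a ruler, $\mathsf w_{1v}$ fails at the anchor and $\mathsf w_{2v}$ fails everywhere else. So a tour, Load or Erase that starts on a ruler makes exactly one circuit, performing its loop body once at each of the other $h-1$ positions.

A tour preserves the ruler. Load produces the value $4^{h-1}-1$. By Lemma 3.1, the following Count restores the ruler after at least $4^{h-1}$ instructions. Hence each Round leads to a ruler whose anchor has advanced by one. Finally, Erase unmarks all cells away from its anchor. This proves (1).

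Suppose that $\star$ is spared. Then Erase must start with its anchor at $h-1$. So there are at least $h-1$ Rounds, and the first $h-1$ have anchors $0,\dots,h-2$. In every tour of such a Round, the single $\mathsf p$ must be used at position $h-1$. The instructions $\mathsf r_{uv}$ therefore act on the same $h-2$ cells throughout the Round.

Read these cells as a binary number $N$, least significant bit first in the order of the visit. The first tour sets $N=2^{h-2}-1$, and the last succeeds only if $N=0$. In Dec, the first subscripts of the $\mathsf r_{uv}$ spell a number $N'$, and the second subscripts spell $N'-1$. We have $N'\ge N$, because $\mathsf r_{0v}$ fails on a marked cell. So the Round contains at least $2^{h-2}-1$ occurrences of Dec, each preceded by Load and Count. This proves (2).

For (3), perform exactly $h-1$ Rounds, always use $\mathsf p$ at position $h-1$, and always choose $N'=N$. ∎

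### 3.3 Encoding with two events

We now simulate a ring machine with one state per cell, up to an additive constant. The events $a$ and $b$ act as two reflections of the ring, so that their products move the head in either direction.

Fix a sufficiently large even constant $K$ and put $e=K-2$. Assign a triple $\langle T_k,D_k,A_k\rangle$ to each $k\in\mathbb Z_K$ so that:

- $k=0$ and all odd $k$ receive $\mathsf p$;
- $e$ receives $\langle\emptyset,\{1,\dots,t\},\emptyset\rangle$;
- every triple has a chosen even number $k\ne e$.

A *block* is a word $a^kb$, and its *type* is $k\bmod K$. A concatenation of blocks *spells* the sequence of their types. Instructions are coded by the type sequences
$$\mathrm{code}(\mathsf F)=1,\qquad \mathrm{code}(\mathsf B)=0\,1\,0,\qquad \mathrm{code}(\langle T_k,D_k,A_k\rangle)=k\,0,$$
where $k$ is the chosen number of the triple. Strings are coded instruction by instruction.

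For a program $\Pi$, take a complete deterministic automaton over $\mathbb Z_K$ that accepts $\mathrm{code}(\Pi)$. Denote its states by $C$, its initial state by $c_0$, and its transitions by $c\cdot k$. Since $e$ occurs in no code, we may assume that it has a rejecting absorbing state $z$ with $c\cdot e=z$ for all $c$. This automaton does not depend on $h$.

**Definition 3.2.** Given $\Pi$ and an initial tape with the head at $0$, the automaton $H$ has the observable events $a,b$ and the following states, all non-secret:

- *cell states* $[i,j]$ for $i\in\mathbb Z_h\setminus\{0\}$, and $[0,j]_k$ for $k\in\mathbb Z_K$, where $j$ is a track and $[0,j]$ abbreviates $[0,j]_0$;
- *control states* $(c,k)\in C\times\mathbb Z_K$.

The initial states are $(c_0,0)$ and the states $[i,j]$ of the marked cells. The transitions are as follows.

| State | Under $a$ | Under $b$ |
|---|---|---|
| $[i,j]$, $i\ne0$ | $[-i,j]$ | $[-1-i,j]$ |
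| $[0,j]_k$ | $[0,j]_{k+1}$ | $[-1,j]$ if $j\notin D_k$; also $(z,0)$ if $j\in T_k$ |
| $(c,k)$ | $(c,k+1)$ | $(c\cdot k,0)$ unless $k=e$ and $c$ is accepting; also $[-1,j]$ for each $j\in A_k$ if $c\neq z$ |

Thus $H$ has $th+O(1)$ states. Call the states $(z,k)$ the *trap*. A run that enters the trap cannot leave it and can be continued under every word.

**Lemma 3.3.** *Suppose that every execution of $\Pi$ from the initial tape ends with all marks at the head position.*

1. *Let $\alpha$ spell $\mathrm{code}(\pi)$ for an execution $\pi$ that ends at position $i'$. A run labeled $\alpha$ from $[i,j]$ that avoids the trap exists if and only if $\pi$ performs no instruction with $j\in D$ at position $i$. Such a run ends in $[i-i',j]$.*
2. *For such $\alpha$, the cell states in $E(\alpha)$ are the states $[i-i',j]$ for which $(i,j)$ is marked after $\pi$. One further block of type $e$ makes the estimate empty.*
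3. *If $\alpha$ is any word such that $E(\alpha)$ contains no control state, then a prefix of $\alpha$ spells $\mathrm{code}(\pi)\,e$ for an execution $\pi$.*

*Proof.* The event $a$ fixes position $0$ and permutes the other positions. Hence a block of type $k$ takes $[i,j]$ to $[-1-i,j]$ if $k$ is even, and to $[i-1,j]$ if $k$ is odd. The only exception is that $[0,j]$ has no such successor when $j\in D_k$. In addition, the block leads from $[0,j]$ into the trap when $j\in T_k$, and from $(c,0)$ to $[-1,j]$ when $c\ne z$ and $j\in A_k$.

So $\mathrm{code}(\mathsf F)$ maps $i$ to $i-1$, and $\mathrm{code}(\mathsf B)$ maps
$$i\ \mapsto\ -1-i\ \mapsto\ -2-i\ \mapsto\ i+1 .$$
The code $k\,0$ applies triple number $k$ at index $0$ and reflects twice. Between instructions, the first index of a cell state is therefore the position of the cell relative to the head. This proves (1).

Let $\pi\in\Pi$. The deterministic automaton does not visit $z$ while reading $\mathrm{code}(\pi)$. By induction along $\pi$, as long as no instruction has failed, the estimate between instructions consists of one control state $(c,0)$ and the states of the marked cells. The first failing instruction adds a trap state. After an execution, $c$ is accepting and all marks have index $0$. A block of type $e$ removes all these states and adds none. This proves (2).

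For (3), follow the run from $(c_0,0)$ through the control states. It survives until the first block of type $e$ is completed. There it enters the trap, unless the preceding types form $\mathrm{code}(\pi)$ for some $\pi\in\Pi$. If an instruction of $\pi$ failed, a trap state would remain in the estimate forever. So $\pi$ is an execution. ∎

### 3.4 A matching lower bound

**Theorem 3.2.** *There are constants $\gamma>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $s\ge1$. Some system with $\Sigma=\Sigma_o=\{a,b\}$, $m$ non-secret states and $s$ secret states is not SCSO, and all its leaks have length at least $\gamma\,(m+s)2^m$.*

*Proof.* We construct one system for the term $s2^m$ and another for the term $m2^m$.

*First system.* Take $t=2$, a fully marked initial tape, and
$$\Pi_1=\mathsf w_{32}\;\mathrm{Count}\;\mathsf F\,(\mathsf w_{10}\mathsf F)^*\,\mathsf w_{20}.$$
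After $\mathsf w_{32}$ the tape is anchored with value $4^{h-1}-1$. By Lemma 3.1, Count then leads to a ruler, which the last part erases in exactly one circuit. So executions exist, each has at least $4^{h-1}$ instructions, and each ends with an empty tape. Let $H_1$ be the automaton of Definition 3.2.

Add secret states $y_1,\dots,y_s$, with $y_1$ initial, and the transitions
$$y_i\xrightarrow{a}y_{\min(i+1,s)},\qquad y_s\xrightarrow{b}y_1 .$$
From $y_1$, a sequence of blocks can be generated exactly when each block has length at least $s$. Every type has such blocks, so Lemma 3.3(2) provides a leak. Conversely, a leak must be generated from $y_1$, and by Lemma 3.3(3) it contains at least $4^{h-1}$ blocks. Its length is at least $s\,4^{h-1}$. This system has $2h+O(1)$ non-secret states.

*Second system.* Take $t=3$, a ruler anchored at $0$ with track 3 unmarked, and
$$\Pi_2=\mathrm{Main}\;\langle\{3\},\emptyset,\emptyset\rangle .$$
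Lemma 3.3 applies by Lemma 3.2(1). Add one secret initial state $y$. Give it the same outgoing transitions as $[h-1,3]$, and the single incoming transition
$$[0,3]_e\xrightarrow{b}y.\tag{2}$$
Thus $y$ can be entered only at the end of a block of type $e$.

Take the execution from Lemma 3.2(3). It ends with the unmarked cell $\star$ under the head, so the final test of $\Pi_2$ succeeds. Let $\pi$ be the resulting execution of $\Pi_2$, and let $\alpha$ spell $\mathrm{code}(\pi)\,e$. By Lemma 3.3(2), $E(\alpha)=\emptyset$. By Lemma 3.3(1), a run from $y$ follows $\star$ to $[0,3]$ and then takes (2). So $\alpha$ is a leak.

Now let $\alpha$ be any leak, and fix a run from an initial state to $y$ with this observation. By Lemma 3.3, a prefix $\alpha'$ of $\alpha$ spells $\mathrm{code}(\pi)\,e$ for an execution $\pi$, and $E(\alpha')=\emptyset$.

Suppose that the run starts in a non-secret state. It cannot enter $y$ before the last event of $\alpha'$, and it must do so then, because $E(\alpha')=\emptyset$. Hence $[0,3]$ belongs to the estimate just before the last block of $\alpha'$. By Lemma 3.3(2), track 3 is marked under the head at the end of $\pi$. This contradicts the final test of $\Pi_2$.

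So the run starts in $y$. Along $\mathrm{code}(\pi)$ it behaves as a run of $H$ from $[h-1,3]$. It avoids the trap, since it later returns to $y$. By Lemma 3.3(1), $\pi$ spares $\star$. Every instruction takes at least one event, so Lemma 3.2(2) gives $|\alpha|\ge L_h=\Omega(h8^h)$. This system has $3h+O(1)$ non-secret states.

*Choice of parameters.* Use the first system if $s\ge m$, and the second otherwise. Take the largest $h$ for which there are at most $m$ non-secret states. The leaks then have length $\Omega(\max(s,m)\,2^m)$. To obtain exactly $m$ non-secret and $s$ secret states, add initial states without transitions. They do not change the leaks, because $E(\epsilon)$ is already nonempty. ∎

Theorems 3.1 and 3.2 combine as follows, since $n^2\le n2^m$ when $m\ge\log_2n$.

**Corollary 3.1.** *Fix an alphabet with at least two observable events, and let $n>m\ge\max(m_0,\log_2n)$. The worst-case time needed to verify SCSO and, when it fails, to write a leak at one event per step is $\Theta(n2^m)$.*

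**Remark 3.1.** The lower bound also holds for deterministic transition functions with a set of initial states, if one unobservable event $\tau$ is allowed. In both systems only $O(1)$ states have several $b$-successors. Each has at most four, all non-secret. Replace each branching $x\xrightarrow{b}\{x_1,\dots,x_r\}$ by
$$x\xrightarrow{b}x_1'\xrightarrow{\tau}\cdots\xrightarrow{\tau}x_r',$$
where $x_i'$ is a new non-secret state with the redirected observable transitions of $x_i$. This adds $O(1)$ states and preserves the leaks.

## 4 Strong initial-state opacity

For SISO, a run that starts in a secret state only has to survive. The second system of Theorem 3.2 is then unsuitable, because that run could escape into the trap without being followed by a non-secret run. We prevent this by marking $\star$.

**Theorem 4.1.** *Theorems 3.1 and 3.2 and Corollary 3.1 hold with SISO in place of SCSO.*

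*Proof.* The proof of Theorem 3.1 works for any pair $(Y,Z)$ in Definition 2.1. In the first system of Theorem 3.2 there are no transitions between secret and non-secret states, so its leaks are the same for all three properties. Only the second system has to be replaced.

Take $t=3$, the program Main, and a ruler anchored at $0$ on which $\star$ is the only marked cell of track 3. Add the secret initial state $y$ as before, with the outgoing transitions of $[h-1,3]$ and the incoming transition (2). By Lemmas 3.2(3) and 3.3, some word has an empty estimate and labels a run from $y$ to $y$. Hence the system is not SISO.

Let $\alpha$ be a leak, and fix a run from $y$ labeled $\alpha$. By Lemma 3.3, a prefix $\alpha'$ spells $\mathrm{code}(\pi)\,e$ for an execution $\pi$, and $E(\alpha')=\emptyset$. Replace the first state of the run by $[h-1,3]$, which is now a non-secret initial state. The result is again a run. Since $E(\alpha')=\emptyset$, it must enter $y$ while reading $\alpha'$, and this is possible only at the last event.

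The run therefore avoids the trap along $\mathrm{code}(\pi)$. By Lemma 3.3(1), $\pi$ spares $\star$, so $|\alpha|\ge L_h$. The parameters are chosen as in Theorem 3.2. ∎

**Remark 4.1.** With $s=1$, the worst-case shortest leak has length $\Theta(n2^n)$ for both SCSO and SISO. This exceeds the bound $2^n$ for the standard notions by an unbounded factor. The statement is asymptotic: we have not optimized the number of auxiliary states, and the resulting constant $\gamma$ is very small.

## 5 Concluding remarks

For SCSO and SISO, a shortest leak may have to visit a constant fraction of all $n2^m$ pairs in the concurrent composition, even with two events. For Inf-SSO, most pairs can be skipped when secret states are few. The proof adapts the union-find test of Hopcroft and Karp [12]. We write $\mathrm A^{-1}$ for the inverse Ackermann function.

**Theorem 5.1.** *One can decide whether $G$ is Inf-SSO, and find a shortest leak if it is not, in time*
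$$O\big(|\Sigma|n^2+|\Sigma_o|\,s\,2^m\,\mathrm A^{-1}(2^m)\big).$$
*A shortest leak has length less than $(s+2)2^m$. For all sufficiently large $m$ and all $s\ge1$, some two-event system has a shortest leak of length $\Omega(s2^m)$.*

*Proof.* The lower bound is given by the first system of Theorem 3.2.

The algorithm handles pairs $(p,q)$, each carrying an observation $\alpha$ with $p\subseteq R_{X_0}(\alpha)$ and $q=E(\alpha)$. Observations are stored by parent pointers. It also maintains a queue and a partition of $2^{X_N}$, initially into singletons. To *process* $(p,q)$, form
$$(\{y\},q)\ \ (y\in p\cap X_S),\qquad (q,q),\qquad (p',q)\ \text{ with }p'=(p\cap X_N)\setminus q .$$
Pairs of the first two kinds are enqueued unless they have been enqueued before. The third pair is enqueued only if $q$ and $q\cup p'$ lie in different classes, which are then merged. Fewer than $(s+2)2^m$ pairs are ever enqueued.

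Begin by processing $(R_{X_0}(\epsilon),E(\epsilon))$. When a pair $(p,q)$ is dequeued, output its observation and stop if $p\ne\emptyset=q$. By (1), this output is a leak. Otherwise process $(\Lambda_\sigma(p),\Delta_\sigma(q))$ for each $\sigma\in\Sigma_o$. Report opacity if the queue becomes empty.

Say that $\beta$ *refutes* $(p,q)$ if $\Lambda_\beta(p)\ne\emptyset=\Delta_\beta(q)$. We claim that if $\beta$ refutes a processed pair, then it refutes a pair enqueued by the end of that processing.

Since the left components of the parts cover $p$, the observation $\beta$ refutes one of the parts. The only case to consider is a discarded third part $(p',q)$. Choose $x\in p'$ with $\Lambda_\beta(\{x\})\ne\emptyset$. View each enqueued pair $(p_i,q_i)$ of the third kind as an edge between $q_i$ and $q_i\cup p_i$. These edges contain a path from $q$ to $q\cup p'$.

Suppose that $\beta$ refutes no edge of this path. For each edge, $\Delta_\beta(q_i)=\emptyset$ then implies $\Lambda_\beta(p_i)=\emptyset$, and hence $\Delta_\beta(q_i\cup p_i)=\emptyset$. Conversely, $\Delta_\beta(q_i\cup p_i)=\emptyset$ implies $\Delta_\beta(q_i)=\emptyset$. Starting from $q$, we find that $\Delta_\beta$ is empty on every set of the path, so $\Lambda_\beta(p_i)=\emptyset$ for all its edges. But $x\notin q$ and $x\in q\cup p'$, so $x\in p_i$ for some edge. This contradiction proves the claim.

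Let $\alpha$ be a leak. Pairs are enqueued in order of observation length. By the claim and induction on $i$, either the algorithm outputs a leak of length at most $i$, or it enqueues a pair whose observation has length at most $i$ and which is refuted by the suffix of $\alpha$ after $i$ events. For $i=|\alpha|$ that suffix is empty, so the pair meets the stopping condition. The output is therefore a shortest leak. Its length is less than the number of enqueued pairs.

Finally, tabulate $\Lambda_\sigma$ and $\Delta_\sigma$ on $2^{X_N}$, and detect new secret singletons with bit vectors, as in Theorem 3.1. Each dequeued pair and event then costs $O(1)$ word and union-find operations, plus $O(1)$ per newly enqueued pair. The time bound follows from Tarjan's analysis of union-find [13]. ∎

Following [11], let $\mathrm{mt}(n,k)$ be the largest length of a shortest mortal word among $n$-state, $k$-letter nondeterministic automata that have one.

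**Corollary 5.1.** *For every $k\ge2$, $\mathrm{mt}(n,k)=\Theta(2^n)$.*

*Proof.* The subset construction gives the upper bound $2^n-1$. For the lower bound it suffices to treat $k=2$, since letters can be duplicated.

Let $I$ be the initial set of $H_1$. It consists of $(c_0,0)$ and all states $[i,j]$. Type $3$ occurs in no code and carries the triple $\mathsf p$. Redefine the $b$-successors of every control state $(c,3)$, including $(z,3)$, to be $I$. Read after a $b$ or from $I$, a block of type $3$ now turns any current set that contains a control state into exactly $I$.

The word $b\,a^3b$ thus takes the set of all states to $I$. From there, Lemma 3.3(2) gives a word leading to $\emptyset$. So a mortal word exists.

Every mortal word takes $I$ to $\emptyset$. Let $\alpha$ be a shortest word that does so, and suppose that it has a block of type $3$. Before the first such block the automaton behaves as $H_1$, and the current set is nonempty. By Lemma 3.3(2) and (3), that set contains a control state. The block therefore restores $I$, contrary to minimality.

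Hence $\alpha$ also empties the estimate of $H_1$, and $|\alpha|\ge4^{h-1}$. The automaton has $2h+O(1)$ states, and states without transitions can be added to reach exactly $n$. ∎

It remains open whether SCSO or SISO over a fixed alphabet can be decided in time $o(n2^m)$ when no leak is requested. By Theorems 3.2 and 4.1, such an algorithm could not work by extending observations one event at a time until a leak appears.
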